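# Sparsity Lets a Record Travel: Privacy at a Distance in Distributed Private Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed private online learning, data centers exchange noisy parameters with their neighbors and sparsify them with a Lasso step. We ask whether this step changes how far a record leaks through the network. Without it, the worst-case privacy loss for smooth convex losses is exactly $\epsilon$ times the probability that the gossip walk reaches the observer. On the lattice $\mathbb Z^d$, $d\ge3$, the loss therefore decays as distance$^{2-d}$, however long the observer listens. We then prove that every positive Lasso threshold destroys this decay, at every noise level. There are two streams of smooth convex losses, differing in one record, that every node of the lattice can distinguish with an advantage bounded below independently of its distance and of when it starts listening. Among coordinatewise nondecreasing 1-Lipschitz maps from the exchanged parameter to the model, only the affine ones preserve the decay.

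## I. Introduction

Social data are collected by data centers that lie far apart and communicate only with their neighbors. Li et al. [1] proposed an online learner for this setting. It combines gossip averaging, Laplace noise on every message, and a Lasso step that sets small coordinates to zero. The threat they describe is a compromised center that tries to learn about users of other centers. Their privacy parameter is the same wherever that center is located.

One expects a remote observer to learn less, because the record is mixed with fresh noise at every hop. Network differential privacy formalizes this idea [2], with bounds for gossip averaging [3] and for algorithms that pass a single token [4]. The tightest gossip analyses we know treat the observer's view as a linear Gaussian mechanism [5], [6]. As Koskela and Kulkarni [6] point out, these guarantees need not cover gradients evaluated at states that the observer cannot see.

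Sparsification seems irrelevant to this issue. Soft-thresholding uses no data, is nonexpansive, and discards information. However, its output determines the next gradient. We show that this allows honest centers, running on convex losses fixed in advance, to regenerate a fading signal and pass it on indefinitely.

Related effects are known for a single learner. Nonexpansive updates amplify privacy when iterates are hidden [7], suitably designed nonconvex losses prevent such amplification [8], and mirror descent need not be nonexpansive [9]. Expansion alone does not answer our question, since it also magnifies noise, and since the signal must cross unbounded distances using bounded gradients. We handle these difficulties by averaging and comparison, an approach borrowed from particle systems with rapid stirring [10].

This paper makes three contributions:

1. Without the Lasso step, we determine the exact privacy loss for every network, observer set and horizon, with gradients evaluated at hidden states.
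2. Our main result shows that with any positive threshold, the leakage on $\mathbb Z^d$ need not decay with distance or with time. Two model coordinates suffice, and one does not.
3. We show that every non-affine, nondecreasing, 1-Lipschitz coordinate map has the same effect.

Section II describes the model. Sections III and IV analyze privacy without and with sparsity. Section V gives extensions, and Section VI concludes.

## II. System Model

### A. Communication Graph

The centers form a finite or countable set. Center $v$ gives weight $a_{vu}$ to the message of center $u$.

**Assumption 1.** The matrix $A=(a_{vu})$ is doubly stochastic, with finitely many nonzero entries in each row and column.

The *gossip walk* $(X_k)$ follows the messages, moving from $u$ to $v$ with probability $a_{vu}$. On $\mathbb Z^d$ we take $a_{vv}=1/2$ and $a_{vu}=1/(4d)$ for nearest neighbors. There $|v|$ denotes the maximum norm, and $B(r)=\{v:|v|\le r\}$.

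### B. Sparse Online Learning

In round $t$, center $v$ receives a record, which we identify with a loss $f_t^v:\mathbb R^n\to\mathbb R$. A *stream* is a fixed array of such losses. The step size is $\alpha>0$.

**Assumption 2.** Each loss is convex, with a $\beta$-Lipschitz gradient of Euclidean norm at most $L$. Moreover, $0<\alpha\beta\le2a_{vv}$ for all $v$.

The Lasso step $\arg\min_w\frac12\|\theta-w\|_2^2+\lambda\|w\|_1$ applies
$$S(x)=\operatorname{sign}(x)\,(|x|-\lambda)_+$$
to each coordinate of $\theta$.

### C. Private Distributed Online Learning Algorithm

Starting from $\theta_0=0$, center $v$ predicts with $S(\theta_t^v)$ and broadcasts
$$\theta_{t+1}^v=\sum_u a_{vu}\theta_t^u-\alpha\nabla f_t^v\big(S(\theta_t^v)\big)+\delta_{t+1}^v. \tag{1}$$
All noise coordinates are independent Laplace variables of scale
$$b=2\alpha\sqrt n\,L/\epsilon .$$
This is Algorithm 1 of [1], with its Euclidean potential and its noise calibration, except that we threshold after adding the noise. With this order, the full transcript is $\epsilon$-differentially private. Section V treats the original order.

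### D. Differential Privacy

An observer reads the broadcasts of a finite set $O$ of centers. For a compromised center that follows the protocol, $O$ consists of that center and its neighbors.

**Definition 1.** Two streams are *adjacent at $(i,t)$* if they differ only in $f_t^i$. The *privacy loss* is
$$\epsilon(i,O,H)=\sup\ \log\frac{\Pr[E]}{\Pr'[E]}.$$
The supremum is over $t$, pairs of streams that satisfy Assumption 2 and are adjacent at $(i,t)$, and events $E$ of positive probability determined by the broadcasts of $O$ up to round $t+1+H$.

An $(\epsilon',\delta')$-private view has total variation distance at most $\epsilon'+\delta'$ between adjacent streams. A lower bound on total variation therefore applies to both pure and approximate privacy.

## III. Privacy Analysis Without Sparsity

Start the gossip walk at $i$, and let $\tau=\min\{k\ge0:X_k\in O\}$. Write $\hat\theta_s^v=\theta_s^v-\delta_s^v$. This value is determined by the stream, the earlier broadcasts of $O$, and the earlier noise outside $O$.

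**Lemma 1 (Sensitivity).** Suppose that $\lambda=0$ or $n=1$. Take streams adjacent at $(i,t)$, and give both runs the same broadcasts on $O$ and the same noise outside $O$. Then
$$\Delta_k(v):=\|\hat\theta_{t+1+k}^v-\hat\theta'^{\,v}_{t+1+k}\|_2\le2\alpha L\,\Pr[X_k=v,\ \tau\ge k].$$

*Proof.* The runs agree through round $t$, so the case $k=0$ follows from the gradient bound.

The map $x\mapsto a_{vv}x-\alpha\nabla f(S(x))$ is $a_{vv}$-Lipschitz. For $\lambda=0$, this is the nonexpansiveness of a gradient step of size at most $2/\beta$. For $n=1$, its difference quotients lie in $[a_{vv}-\alpha\beta,\,a_{vv}]$.

The broadcasts of $O$ agree in the two runs, so (1) gives
$$\Delta_{k+1}(v)\le\sum_{u\notin O}a_{vu}\Delta_k(u).$$
The probabilities in the statement satisfy this recursion with equality. ∎

**Theorem 1 (Hitting law).** Under Assumptions 1 and 2, if $\lambda=0$ or $n=1$, then
$$\epsilon(i,O,H)=\epsilon\,\Pr[\tau\le H].$$

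*Proof.* Condition on the noise outside $O$. The view then has density proportional to
$$\exp\Big(-\sum_s\sum_{j\in O}\|\theta_s^j-\hat\theta_s^j\|_1/b\Big),$$
with the same normalization under both streams. By Lemma 1, the log-likelihood ratio is at most
$$\frac{\sqrt n}{b}\sum_{k\le H}\sum_{j\in O}\Delta_k(j)\le\epsilon\Pr[\tau\le H].$$
Integrating over the hidden noise proves the upper bound.

For the lower bound, let all losses vanish except $f_t^i(w)=\mp L\langle\mathbf 1,w\rangle/\sqrt n$. Put $T=t+1+H$. Let $\pi_s(v)$ be the probability that the walk from $v$ hits $O$ within $T-s$ steps, and let $\pi_{T+1}=0$. The function $\pi_s-A^{\top}\pi_{s+1}$ vanishes outside $O$. Hence the observer can compute
$$Y=\sum_{s=1}^T\sum_v(\pi_s-A^\top\pi_{s+1})(v)\,\langle\mathbf 1,\theta_s^v\rangle
=\sum_{s=1}^T\sum_v\pi_s(v)\,\langle\mathbf 1,\theta_s^v-(A\theta_{s-1})^v\rangle .$$
By (1), $Y=Z\pm\alpha\sqrt nL\Pr[\tau\le H]$, where $Z$ is a finite sum of independent Laplace variables with weights in $[0,1]$. For $0<z<1/b$, the expectation $\mathbb Ee^{zZ}$ is finite, so
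$$e^{\epsilon(i,O,H)}\ge\frac{\mathbb Ee^{zY}}{\mathbb E'e^{zY}}=\exp\big(2z\alpha\sqrt nL\Pr[\tau\le H]\big).$$
Let $z\uparrow1/b$. ∎

On $\mathbb Z^d$, the classical hitting estimates [11] now give, for $j\ne i$,
$$\sup_H\epsilon(i,\{j\},H)=\begin{cases}\epsilon,&d\le2,\\ \Theta\big(\epsilon\,|i-j|^{2-d}\big),&d\ge3.\end{cases} \tag{2}$$
Thus, for $d\ge3$, distance protects a record for all time.

## IV. Privacy Analysis With Sparsity

We work on $\mathbb Z^d$ with $d\ge3$, $n\ge2$ and $\lambda\ge\kappa b$, where $\kappa>0$ is arbitrary. Put
$$\omega=b/(\alpha L)=2\sqrt n/\epsilon .$$
Constants $C$ depend only on $d$, $\kappa$ and $\alpha\beta$, and may change from line to line. Our losses involve only two coordinates, so we ignore the others. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,1)$.

Let $p_t(u,v)$ be the entries of $A^t$. We use three standard random walk estimates [11]:
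$$p_t(u,v)\le C(t+1)^{-3/2},\qquad \sum_u|p_t(j,u)-p_t(0,u)|\le C|j|/\sqrt t, \tag{3}$$
$$p_t(u,v)\ge\gamma r^{-d}\quad\text{if } r\ge C,\ \ r^2\le t\le3r^2,\ \ |u-v|\le6r. \tag{4}$$
Here $\gamma\in(0,1)$ depends only on $d$.

The construction alternates two operations. Gossip doubles the radius of a signal and reduces its amplitude by a constant factor. An amplifier then restores the amplitude.

### A. The Threshold Seen Through Noise

Define the noise field by $N_0=0$ and $N_{t+1}=AN_t+\delta_{t+1}$. Let
$$\xi=\sum_{l\ge0}\sum_up_l(0,u)\,\delta_{l,u},$$
where the $\delta_{l,u}$ are independent scalar Laplace variables of scale $b$. Since $\sum_up_l(0,u)^2=p_{2l}(0,0)$, estimate (3) gives $\mathbb E\xi^2\le Cb^2$. It also shows that $N_t^v$ can be coupled with a pair $\boldsymbol\xi=(\xi_1,\xi_2)$ of independent copies of $\xi$ so that
$$\mathbb E\|N_t^v-\boldsymbol\xi\|_2\le Cb\,(t+1)^{-1/4}. \tag{5}$$
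The law of $\xi/b$ depends only on $d$ and has a positive density.

The mean slope of the threshold at $c$ is
$$s(c)=\mathbb E\,S'(c+\xi)=\Pr[|c+\xi|>\lambda].$$
It is $(1/b)$-Lipschitz, because $0\le S'\le1$ and $\xi$ contains an independent Laplace summand of scale $b$.

**Lemma 2 (Two slopes).** There are constants $0<q_2<q_1<1$, depending only on $d$ and $\kappa$, and points $c_1,c_2$ such that $s(c_1)=q_1$, $s(c_2)=q_2$ and $|c_1-c_2|\le Cb$.

*Proof.* Set $q_2=\Pr[|\xi|>\kappa b]$ and $q_1=(1+q_2)/2$. Since $s(0)\le q_2$ and $s(c)\to1$ as $c\to\infty$, both values are attained on $[0,\infty)$.

For $0\le c<\lambda$ we have $s(c)\le\Pr[|\xi|>\lambda-c]$. For $c>\lambda$ we have $1-s(c)\le\Pr[|\xi|\ge c-\lambda]$. By Chebyshev's inequality, both points lie within $Cb$ of $\lambda$. ∎

Let $\eta=\sqrt{q_2/q_1}<1$. Fix $\zeta\in(0,1)$ so small that
$$g:=(1-\zeta)\frac{1+\eta^2}{2\eta}>1. \tag{6}$$
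This is where $\lambda>0$ is essential: equal slopes would give $\eta=1$. Set $\rho=q_2\zeta/2$, and fix $K$ with $e^{-2q_2K}\le\zeta/2$.

For $y\in\mathbb R^2$, define
$$\chi(y)=\operatorname{clip}_{[-\Lambda,\Lambda]}\big(\eta S(c_1+y_1)-S(c_2+y_2)-\mu\big),\qquad\Psi(y)=\mathbb E\,\chi(y+\boldsymbol\xi).$$
Both functions have slopes in $[0,\eta]$ in the first variable and in $[-1,0]$ in the second.

**Lemma 3 (Linearization).** One can choose $0<\Lambda\le Cb$ and $\mu$ so that $\Psi(0)=0$ and
$$|\Psi(y)-\eta q_1(y_1-\eta y_2)|\le\rho\|y\|_1\qquad\text{whenever }\|y\|_1\le\rho b/2 .$$

*Proof.* The variable $Z=\eta S(c_1+\xi_1)-S(c_2+\xi_2)$ has variance at most $Cb^2$. Choose $\Lambda\in[4b,Cb]$ with $\Pr[|Z-\mathbb EZ|>\Lambda/4]\le\rho/8$.

At $\mu=\mathbb EZ+\Lambda/2$ we have $\Psi(0)\le-\frac78\cdot\frac\Lambda4+\frac\Lambda8<0$. Likewise, $\Psi(0)>0$ at $\mu=\mathbb EZ-\Lambda/2$. Choose $\mu$ between these values with $\Psi(0)=0$.

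For $\|y\|_1\le\rho b/2$, the shift by $y$ changes $Z$ by less than $\Lambda/4$. The clipping is therefore active with probability at most $\rho/8$. Also, $s(c_1+y_1)$ and $s(c_2+y_2)$ are within $\rho/2$ of $q_1$ and $q_2$. Hence the partial derivatives of $\Psi$ are within $\rho$ of $\eta q_1$ and $-q_2=-\eta^2q_1$. Integrate from $0$ to $y$. ∎

**Lemma 4 (Gain).** For an integer $\ell\ge2K$, let
$$M(y)=y-\frac K\ell\,\Psi(y)\,(\eta,-1).$$
The map $M$ preserves order and fixes $0$. For $0\le h\le h_*:=\eta\rho b/4$, its $\ell$-th iterate satisfies
$$M^\ell\big(h(1,\eta)\big)\ge gh\,(\eta,1),\qquad M^\ell\big(-h(1,\eta)\big)\le-gh\,(\eta,1).$$

*Proof.* The slope bounds show that all partial derivatives of $M$ are nonnegative. Since $M(0)=0$, the orbit of $h(1,\eta)$ stays nonnegative.

The quantity $Q=y_1+\eta y_2=h(1+\eta^2)$ is conserved. Thus $\|y\|_1\le Q/\eta\le\rho b/2$ along the orbit. By Lemma 3, one step changes $D=y_1-\eta y_2$ to
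$$D-\frac{2\eta K}{\ell}\Psi(y)=\Big(1-\frac{2q_2K}\ell\Big)D+\text{error},\qquad|\text{error}|\le\frac{2K\rho Q}\ell .$$
Initially $|D|\le Q$. After $\ell$ steps, therefore, $|D|\le(e^{-2q_2K}+\rho/q_2)Q\le\zeta Q$.

The first inequality follows from $y_1=(Q+D)/2$ and $y_2=(Q-D)/(2\eta)$. The second has the same proof with signs reversed. ∎

### B. An Amplifier Made of Convex Losses

Giving every center the same linear loss moves all parameters by the same vector. We call this *steering*, and write
$$\theta_t^v=z_t+N_t^v+U_t^v,$$
where $z_t$ is the deterministic displacement produced by steering. The field $U$ carries the signal.

Fix an even integer $m$ with $\eta g^m\ge2/\gamma$, and put $h_0=h_*g^{-m}$. Let $\operatorname{Hub}_\Lambda$ be the Huber function, whose derivative is $\operatorname{clip}_{[-\Lambda,\Lambda]}$.

An *amplifier of length $r=2m\ell$ on a set $B$* starts with $z_t=(c_1,c_2)$. It repeats the following two steps $m$ times, exchanging the roles of the two coordinates after each repetition.

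1. For $\ell$ rounds, centers in $B$ receive the loss $\frac K{\alpha\ell}\operatorname{Hub}_\Lambda(\eta w_1-w_2-\mu)$. All other centers receive the zero loss.
2. For $\ell$ rounds, steering moves $z_t$ at constant speed from $(c_1,c_2)$ to $(c_2,c_1)$.

Since $m$ is even, $z_t$ ends at $(c_1,c_2)$. The losses have smoothness at most $2K/(\alpha\ell)$ and gradients of norm at most $Cb/(\alpha\ell)$. We always take $r\ge C(1+\omega)$, so that Assumption 2 holds and $\ell\ge2K$.

Counting time from the start of the amplifier, (1) becomes
$$U_{t+1}^v=(AU_t)^v-\frac{1_B(v)}r\,F_t(U_t^v+N_t^v). \tag{7}$$
Here $F_t$ is $2mK\chi(\cdot)(\eta,-1)$, or its version with coordinates exchanged, or zero. In each case it is $C$-Lipschitz and bounded by $Cb$. Because $K/\ell\le1/2=a_{vv}$, recursion (7) preserves the order of fields for every realization of the noise.

Let $\bar F_t(y)=\mathbb EF_t(y+\boldsymbol\xi)$, and consider the averaged recursion
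$$y^{(t+1)}=y^{(t)}-\bar F_t(y^{(t)})/r .$$
Applying Lemma 4 and monotonicity $m$ times gives
$$y^{(0)}=h_0\mathbf 1\ \Rightarrow\ y^{(r)}\ge\frac{2h_0}\gamma\mathbf 1,\qquad y^{(0)}=-h_0\mathbf 1\ \Rightarrow\ y^{(r)}\le-\frac{2h_0}\gamma\mathbf 1. \tag{8}$$
If $y^{(0)}=0$, then $y^{(t)}=0$ throughout.

**Lemma 5 (Averaging).** Suppose the amplifier starts after at least $r$ rounds. Let $\tilde U$ solve (7) from the constant field $y^{(0)}$, where either $B=\mathbb Z^d$, or $B$ is arbitrary and $y^{(0)}=0$. Then, for every $v$,
$$\Pr\big[\|\tilde U_r^v-y^{(r)}\|_\infty>br^{-1/8}\big]\le C\exp(-r^{1/8}/C).$$

*Proof.* In both cases the constant field $y^{(t)}$ solves (7) with $F_t(\cdot+N_t^v)$ replaced by $\bar F_t$. For $t\le r$, define
$$W_t^x=\frac1r\sum_{s=0}^{t-1}\sum_{u\in B}p_{t-1-s}(x,u)\big[F_s(y^{(s)}+N_s^u)-\bar F_s(y^{(s)})\big].$$
By (5), $\|\mathbb EW_t^x\|_\infty\le Cbr^{-1/4}$.

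Consider a noise variable injected at node $u'$ at time $t-1-l$, possibly before the amplifier began. It affects at most $\min(l+1,r)$ values of $s$. By the Chapman–Kolmogorov identity, the derivative of $W_t^x$ with respect to this variable has norm at most
$$C\min\{(l+1)/r,\,1\}\,p_l(x,u').$$
By (3), the squares of these bounds sum to at most
$$C\sum_{l\ge0}\min\{(l+1)/r,\,1\}^2\,(l+1)^{-3/2}\le Cr^{-1/2}.$$
So $W_t^x$ is a $Cr^{-1/4}$-Lipschitz function of finitely many noise variables.

A real function of independent Laplace variables of scale $b$, with Euclidean Lipschitz constant $D$, deviates from its mean by more than $z$ with probability at most $Ce^{-z/(CbD)}$, where $C$ is absolute [12]. Apply this to each coordinate of $W$, and take a union bound over the cone $\{(x,t):0\le t\le r,\ |x-v|\le r-t\}$. For any fixed constant $C'$, we obtain
$$\max_{\text{cone}}\|W_t^x\|_\infty\le br^{-1/8}/C'$$
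except with probability $C\exp(-r^{1/8}/C)$.

Let $E_t=\max_{|x-v|\le r-t}\|\tilde U_t^x-y^{(t)}\|_\infty$. Subtracting the two recursions and unrolling gives
$$E_t\le\frac Cr\sum_{s<t}E_s+\max_{\text{cone}}\|W\|_\infty .$$
Gronwall's inequality yields $E_r\le e^C\max_{\text{cone}}\|W\|_\infty$. Take $C'=e^C$. ∎

### C. Relaying One Record

**Theorem 2 (No protection by distance).** Let $d\ge3$, $n\ge2$ and $\lambda\ge\kappa b$ with $\kappa>0$. For every center $i$ of $\mathbb Z^d$, there are two streams that satisfy Assumption 2, differ in one record at $i$, and have the following property. For every center $j$ and every round $t$, the two laws of $(\theta_s^j)_{s\ge t}$ are at total variation distance at least
$$\frac{0.98}{\lceil C\,\omega(1+\omega)^d\rceil},\qquad\omega=\frac{2\sqrt n}\epsilon, \tag{9}$$
where $C$ depends only on $d$, $\kappa$ and $\alpha\beta$.

*Proof.* **Step 1: the streams.** Let $r_0$ be the first multiple of $2m$ above a sufficiently large constant times $1+\omega$. Put
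$$r_k=2^kr_0,\qquad e_k=b\sum_{l<k}r_l^{-1/8},\qquad R=\Big\lceil\frac{\sqrt2\,h_0r_0^d}{\gamma\alpha L}\Big\rceil .$$
Since $h_0/b$ is a positive constant, we can ensure that $e_k\le h_0$ for all $k$ and that $R\le r_0^{d+2}$. Also, $R\le\lceil C\omega(1+\omega)^d\rceil$.

Each stream has three parts.

- First, steering moves $z_t$ from $0$ to $(c_1,c_2)$, slowly enough to satisfy Assumption 2.
- During the next $r_0^2$ rounds, $R$ fixed records at centers in $B(r_0)$ are *seeds*. Each has the form $-\sigma L(w_1+w_2)/\sqrt2$, with its own sign $\sigma=\pm1$. All other losses are zero. A seed adds $\sigma\alpha L\mathbf 1/\sqrt2$ to $U$ at its center.
- Stages $k=0,1,2,\dots$ follow. Stage $k$ consists of $2r_k^2$ idle rounds, in which all losses are zero, and then an amplifier of length $r_k$ on $B(3r_k)$.

The streams differ only in the signs of the seeds. Let $J_k$ be the set of times at which between $r_k^2$ and $2r_k^2$ idle rounds of stage $k$ have been completed, up to the start of its amplifier.

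**Step 2: unanimous seeds persist.** For each amplifier, consider three solutions of (7): those started from $\pm h_0\mathbf 1$ with $B=\mathbb Z^d$, and the one started from $0$ with $B=B(3r_k)$. They depend only on the noise.

Let $\mathcal G$ be the event that all three end within $br_k^{-1/8}$ of their averaged values, for all $k$ and all $v\in B(4r_k)$. By Lemma 5, for $r_0$ large enough,
$$\Pr[\mathcal G]\ge1-\sum_kCr_k^d\exp(-r_k^{1/8}/C)\ge0.99 .$$

Suppose all seeds are positive. We claim that on $\mathcal G$, for every $k$ and every $t\in J_k$,
$$U_t\ge h_0\mathbf 1\ \text{ on }B(5r_k),\qquad U_t\ge-e_k\mathbf 1\ \text{ everywhere}. \tag{10}$$
For $k=0$, this follows from (4) and the choice of $R$.

Assume (10) for $k$. The value at $v$ after the amplifier depends only on centers within distance $r_k$ of $v$. Since (7) preserves order, we have three bounds.

- If $v\in B(2r_k)$, all these centers run the amplifier and start at or above $h_0\mathbf 1$. By (8), the final value is at least $(2h_0/\gamma-br_k^{-1/8})\mathbf 1$.
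- If $v\in B(4r_k)$, all these centers start at or above $0$. The final value is at least $-br_k^{-1/8}\mathbf 1$.
- If $v\notin B(4r_k)$, none of these centers lies in $B(3r_k)$. The final value is an average of initial values, so it is at least $-e_k\mathbf 1$.

Thus stage $k+1$ starts with
$$U^v\ge\Big(\frac{2h_0}\gamma\,1_{B(r_{k+1})}(v)-e_{k+1}\Big)\mathbf 1 .$$
Idle rounds preserve the global lower bound. For $t\in J_{k+1}$ and $v\in B(5r_{k+1})$, estimate (4) gives $U_t^v\ge(2h_0-e_{k+1})\mathbf 1\ge h_0\mathbf 1$. This proves (10). If all seeds are negative, the same argument proves (10) for $-U$.

**Step 3: a test.** Let $Y_k^j$ be the average over $t\in J_k$ of the first coordinate of $\theta_t^j$, minus $c_1$. Define
$$\phi(y)=\operatorname{clip}_{[0,1]}\Big(\frac{y+h_0}{2h_0}\Big).$$
The covariance of the first coordinates of $N_t^j$ and $N_{t+s}^j$ is at most
$$2b^2\sum_{l\ge0}p_{2l+s}(j,j)\le Cb^2(s+1)^{-1/2}.$$
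Hence the contribution of $N$ to $Y_k^j$ tends to zero in $L^2$ as $k\to\infty$.

Let $\mathbb E_\nu$ refer to the stream whose first $\nu$ seeds are positive and whose remaining seeds are negative. Step 2 gives
$$\liminf_k\mathbb E_R\,\phi(Y_k^0)\ge0.99,\qquad\limsup_k\mathbb E_0\,\phi(Y_k^0)\le0.01 .$$
By telescoping, some $\nu\in\{1,\dots,R\}$ satisfies
$$\limsup_k\big[\mathbb E_\nu\phi(Y_k^0)-\mathbb E_{\nu-1}\phi(Y_k^0)\big]\ge0.98/R. \tag{11}$$
These two streams differ in one record.

**Step 4: every center can run the test.** For any choice of signs, $\|U^v\|_\infty\le R\alpha L+Cbk$ for all $v$ at the start of stage $k$, because each amplifier adds at most $Cb$. By (3), for fixed $j$ and $t\in J_k$,
$$\|U_t^j-U_t^0\|_\infty\le\frac{C|j|\,(R\alpha L+Cbk)}{r_k}\longrightarrow0 .$$
Together with Step 3, this shows that $\mathbb E|Y_k^j-Y_k^0|\to0$ under both streams. Since $\phi$ is Lipschitz, (11) holds with $Y_k^j$ in place of $Y_k^0$, for the same $\nu$ and every $j$.

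The function $\phi$ takes values in $[0,1]$, and the windows $J_k$ eventually lie after any given round. This proves (9). Finally, translate the construction so that the differing record is at $i$. ∎

Theorem 2 has three consequences.

1. Taking $\kappa=\lambda/b$ covers every $\lambda>0$ and every $\epsilon>0$. The decay in (2) therefore holds exactly when $\lambda=0$ or $n=1$.
2. If $\lambda\ge b$ and $\epsilon\le1$, the advantage is at least $(\epsilon/\sqrt n)^{d+1}/C$ at every distance.
3. For fixed $\lambda>0$ and sufficiently large $\epsilon$, the advantage is at least $0.98$ at every distance. With the same $\epsilon$ and $\lambda=0$, it tends to zero.

## V. Extensions

### A. Other Coordinate Maps

**Theorem 3 (Only affine maps preserve the decay).** Let $d\ge3$ and $n\ge2$. In (1), let $S$ be any nondecreasing 1-Lipschitz function, applied coordinatewise. Then $\sup_H\epsilon(i,\{j\},H)\to0$ as $|i-j|\to\infty$ if and only if $S$ is affine.

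*Proof.* If $S$ is affine, then $x\mapsto\nabla f(S(x))$ is the gradient of a convex $\beta$-smooth function and is bounded by $L$. So (2) applies.

Suppose $S$ is not affine. The function $s(c)=\mathbb ES'(c+\xi)$ is positive, because $\xi$ has a positive density. We show that it is not constant. The characteristic function of $\xi$ is
$$\prod_{l,u}\big(1+b^2p_l(0,u)^2z^2\big)^{-1},$$
which has no real zero. By Wiener's Tauberian theorem, the translates of the density of $\xi$ span a dense subspace of $L^1(\mathbb R)$. If $s$ were a constant $s_0$, the bounded function $S'-s_0$ would annihilate this subspace, and $S$ would be affine.

We can therefore choose $c_1,c_2$ with $s(c_1)>s(c_2)>0$. This replaces Lemma 2. The rest of Section IV uses only that $S$ is nondecreasing and 1-Lipschitz, so it applies with constants that also depend on $S$ and $b$. ∎

For example, Theorem 3 covers dual averaging over a cube, where $S$ clips each coordinate to an interval.

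### B. Variants of the Model

*The original order.* In [1], the gradient is evaluated at $S(\hat\theta_t^v)$. The recursion in Lemma 1 then gains the term $\alpha\beta\Delta_k(v)$, only for $v\in O$. Summing over $k$ multiplies the upper bound of Theorem 1 by at most $1/(1-\alpha\beta)$ when $\alpha\beta<1$. The lower bound is unchanged. Section IV applies to $\hat\theta$ with the noise $\delta$ replaced by $A\delta$. This changes only constants, and the extra noise in each broadcast averages out in Step 3.

*Gaussian noise.* The noise estimates of Section IV also hold for Gaussian noise of standard deviation $b$, so Theorem 2 holds there too. For linear losses, Lemma 1 and composition still give leakage that vanishes with distance. The restriction noted in [6] is therefore necessary for this algorithm: linear accounting can fail for gradients at hidden states, even when all losses are smooth and convex.

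*Finite networks.* The distance in Theorem 2 is a limit of distances between finite views, and a finite view depends on a bounded part of the lattice. For each $j$, bound (9) with $0.97$ in place of $0.98$ thus holds at some finite horizon on all sufficiently large tori.

## VI. Conclusion

Without sparsification, a record leaks exactly as far as the gossip walk carries it. With any positive Lasso threshold, it can remain detectable at every center of $\mathbb Z^d$, $d\ge3$, at arbitrarily late times. The global $\epsilon$-guarantee of (1) still holds, but the leakage no longer vanishes with distance.

These are worst-case results. The streams in Theorem 2 are designed, and we make no claim about typical data. The constant in (9) is not optimized, and we do not know the best exponent of $\epsilon$.
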